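# How Secret Must the Quantizers Be? Key Length versus Accuracy in One-Shot Distributed Estimation under Byzantine Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sensor network can withstand a Byzantine majority if the attacker does not know its quantizers. We ask how much secrecy this takes. Each of $N$ sensors sends one $M$-ary symbol, without feedback, to a fusion center (FC) that estimates a parameter in $[0,1]$. The quantizers may be randomized and depend on a $k$-bit key shared with the FC. A computationally unbounded attacker, who sees neither the key nor the raw observations, rewrites a fixed fraction $\alpha$ of the symbols, where $0<\alpha<(M-1)/M$.

For smooth, identifiable models, including the Gaussian one, we prove that the minimax mean-squared error is of order $1/\sqrt{Nk}$ whenever $N^{1/3}\log^{4/3}N\le k\le N$. For Laplace noise, the same law holds down to $k$ of order $\log^3N$. The attack-free rate $1/N$ is attainable if and only if the key length is at least linear in $N$. The lower bound needs only an attacker who ignores the parameter and reads a set of links chosen in advance. The upper bound holds against one who knows the parameter and reads every link.

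## I. Introduction

In distributed inference, sensors observe a phenomenon, quantize their observations to one of $M$ symbols, and report to a fusion center (FC). A Byzantine attacker falsifies some of these reports. We study the man-in-the-middle form of the attack, in which links are compromised while the sensors themselves are not.

Marano *et al.* [1] and Rawat *et al.* [2] studied how many compromised sensors are needed to blind the FC in distributed detection. In their models, half of the network always suffices. Nadendla, Han and Varshney [3] assumed that the attacker knows neither the phenomenon nor the quantization thresholds, and that it flips symbols independently according to a fixed matrix. They found that the blinding fraction then rises to $\alpha_{blind}=(M-1)/M$. Below this fraction, the Fisher information under their attack grows linearly in the number of sensors $N$.

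Later work on estimation has not quantified this ignorance. Zhang *et al.* [4] used many time samples per sensor to identify attacked sensors. Cheu *et al.* [5] and Acharya *et al.* [6] allowed coordinated manipulation of protocols whose shared randomness is public, and proved error floors that do not vanish as $N$ grows. The guarantees of Abdalla and Chen [7] for quantized mean estimation contain such a floor as well. Secrecy can remove the floor, but it is a finite resource, and an attacker who pools intercepted symbols can learn about the quantizers.

Coding theory suggests that little secrecy should be needed. Following Ahlswede's elimination technique [8], Langberg [9] showed that a key of logarithmic length makes adversarial bit errors no more harmful to the rate than random ones. Zhang, Bakshi and Jaggi [10] showed that a logarithmic key can also suffice for covert communication under jamming. We show that distributed estimation behaves differently: *a $k$-bit key makes $N$ attacked sensors worth about $\sqrt{Nk}$ honest ones*, over the range of $k$ stated below.

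The paper makes three contributions, all for one-shot networks with fixed $M$ and $\alpha$. First, for every smooth model and every keyed design, we construct an attack that reduces the average Fisher information to $O(\sqrt{N(k+\log N)})$. It works for any $\alpha>0$. Second, for identifiable models and any $\alpha<\alpha_{blind}$, we give a mitigation scheme that resists arbitrary coordinated rewriting of the symbols. Thus the threshold of [3] survives far beyond flipping matrices. Third, the two bounds agree up to constants for $N^{1/3}\log^{4/3}N\le k\le N$, and for $C\log^3N\le k\le N$ under Laplace noise. In particular, error of order $1/N$ costs a constant number of secret bits per sensor.

Section II gives the model. Section III presents the attack and Section IV the mitigation scheme. Section V combines them, and Section VI concludes. Proofs are in the appendices.

## II. System Model

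Sensor $i\in\{1,\dots,N\}$ observes $r_i$. The observations are independent with common law $P_\theta$, where $\theta\in[0,1]$. We use two assumptions.

- **(A1) Smoothness.** There is an $L$ such that, for every measurable $\phi$ with values in $[0,1]$, the map $\theta\mapsto\mathbb E_\theta\phi(r)$ has a derivative that is bounded by $L$ and is $L$-Lipschitz.
- **(A2) Identifiability.** There are a measurable $\tau$ with values in $[0,1]$ and an $L'$ such that $|\theta-\theta'|\le L'\,|\mathbb E_\theta\tau(r)-\mathbb E_{\theta'}\tau(r)|$ for all $\theta,\theta'$.

Both hold for Bernoulli$(\theta)$ observations. They also hold when $r_i$ is $\theta$ plus Gaussian or Laplace noise. Indeed, the derivative of either noise density is integrable and of bounded variation, which gives (A1), and $\tau(r)=\mathbb 1\{r>0\}$ gives (A2).

A *design with a $k$-bit key* has three parts:

- a random key $K$, independent of the observations, with at most $2^k$ values;
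- quantizers $\gamma_{i,\kappa}$, so that when $K=\kappa$, sensor $i$ independently sends $u_i=m\in\{1,\dots,M\}$ with probability $\gamma_{i,\kappa}(m\mid r_i)$;
- a possibly randomized estimator $\hat\theta(\mathbf v,K)$, where $\mathbf v$ is the received vector.

The attacker knows the design and has unlimited computing power. It does not see $K$, the observations or the sensors' private randomness. We distinguish two classes of attacks.

- A **local attack** chooses at most $\alpha N$ sensors at random, independently of $\theta$, $K$ and the data. It reads and jointly rewrites only their symbols, and does not know $\theta$.
- A **global attack** knows $\theta$, reads all of $\mathbf u$, and then changes at most $\alpha N$ symbols.

Every local attack is also a global attack.

**Problem 1.** Determine
$$
\mathcal R(N,k)=\inf_{\text{designs}}\ \sup_{\text{attacks}}\ \sup_{\theta}\ \mathbb E(\hat\theta-\theta)^2 .
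$$

We write $\mathcal R_{loc}\le\mathcal R_{glob}$ for the values under the two classes. Throughout, $M\ge2$ and $\alpha\in(0,1)$ are fixed. The letters $c,C$ denote positive constants that depend only on $\alpha,M,L,L'$, and $N$ exceeds such a constant. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm.

## III. Order-Optimal Byzantine Attacks

Let $\mu^\kappa(\theta)\in\mathbb R^{NM}$ have coordinates $P(u_i=m\mid\theta,K=\kappa)$, indexed by $j=(i,m)$. For $x\in\mathbb R^{NM}$, let $x_{[i]}\in\mathbb R^M$ be the block of sensor $i$. Dots denote derivatives in $\theta$.

The intuition, which the proof does not use, is as follows. Among $2^k$ candidates, the attacker can learn and cancel the signal up to a residual $f(\theta)$ of norm about $\sqrt k$. If $f$ inherited the smoothness of $\mu^\kappa$, then $\|\ddot f\|$ would be $O(\sqrt N)$, and integration by parts would give $\int\|\dot f\|^2\lesssim\int\|f\|\|\ddot f\|\lesssim\sqrt{Nk}$. The difficulty is that the attacker's estimate itself depends on $\theta$, so the falsified symbols can leak $\theta$ to the FC. We therefore need an estimate whose *derivative* tracks $\dot\mu^\kappa$.

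Put $k'=k+1+\log N$, assume for now that $k'\le N$, and let
$$
\lambda=\sqrt{N/k'}\ge1,\qquad n=\sqrt{Nk'}=\lambda k'=N/\lambda .
$$
Let $p(\theta)=2\sin^2(\pi\theta)$, which will serve as a prior, and let $\theta_t=t/N$. For $0\le t<N$, define
$$
z^\kappa_t=N\big[p(\theta_t)\dot\mu^\kappa(\theta_t)-p(\theta_{t+1})\dot\mu^\kappa(\theta_{t+1})\big].
$$
From the public design, the attacker forms the dictionaries
$$
\mathcal D_0=\{\mu^\kappa(\theta_t)\}_{\kappa,\,t<N},\qquad
\mathcal D=\mathcal D_0\cup\{\mu^\kappa(\theta_t)+z_t^\kappa\}_{\kappa,\,t<N},
$$
and the convex function
$$
\Phi(T)=\lambda\log\sum_{d\in\mathcal D}e^{\langle d,T\rangle/\lambda}.
$$

Let $\varepsilon=\alpha/6$. Each sensor is independently given one of the following roles, or else is left honest.

**Spies.** For each $m$, a sensor is a *spy on $m$* with probability $\varepsilon/M$. Let $s_{(i,m)}$ be the indicator of this event and $S=\mathrm{diag}(s_j)$. For *every* $j=(i,m)$, the attacker draws an independent standard logistic variable $\xi_j$ and sets $Y_j=\xi_j+s_j\mathbb 1\{u_i=m\}$. It computes a fine estimate $x$ by solving
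$$
T+S\nabla\Phi(T)=Y,\qquad x=\nabla\Phi(T). \tag{1}
$$

**Scouts.** A sensor is a scout with probability $\varepsilon/\lambda$. The attacker records $\tilde u_i$, which is $u_i$ with probability $1/2$ and uniform otherwise. Write $\tilde d=(d+\mathbf 1/M)/2$, and let $\mathbf e_m$ be the $m$th unit vector. The coarse estimate is
$$
\bar x\in\arg\min_{d\in\mathcal D_0}\sum_{i\text{ scout}}\|\mathbf e_{\tilde u_i}-\tilde d_{[i]}\|^2 .
$$

**Liars.** A sensor is a liar with probability $\varepsilon$. Let $\beta=\varepsilon/(1-\varepsilon-\varepsilon/\lambda)$, and let $\Pi$ be the orthogonal projection of $\mathbb R^M$ onto the vectors of sum zero. Fix a $C^1$ function $\psi$ with $|\psi|\le\frac1{4M}$, $0\le\psi'\le1$, and $\psi(y)=y$ for $|y|\le\frac1{8M}$. Liar $i$ independently sends a symbol with law
$$
\rho_i=\frac{\mathbf 1}M+\Pi\,\psi\!\left(\frac{1-\beta}{\beta}\,(\bar x_{[i]}-x_{[i]})\right), \tag{2}
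$$
where $\psi$ acts coordinatewise. The entries of $\rho_i$ are at least $\frac1{2M}$.

Spies and scouts send the symbol $1$. If $k'>N$, the attacker uses only liars, and they send uniform symbols. If more than $\alpha N$ sensors receive roles, it does nothing.

**Theorem 1.** *Assume (A1). For every $k\ge0$ and every design with a $k$-bit key, the local attack above forces*
$$
\sup_\theta\mathbb E(\hat\theta-\theta)^2\ \ge\ c\max\left\{\frac1{\sqrt{N(k+\log N)}},\ \frac1N\right\}.
$$

*Proof.* See Appendix A. ∎

The attack does not depend on the estimator, so announcing it to the FC does not help the network.

## IV. Mitigation of Byzantine Attacks with a Limited Key

In this section $\alpha<\alpha_{blind}$. We set $g=(\alpha_{blind}-\alpha)/3$ and $Q=\lceil2g^{-2}\log N\rceil$.

### A. Quiet Probes

The building block is a measurement too faint for the attacker to locate, but which the FC can read with the key. The underlying ideas come from channel coding: soft covering [11], elimination [8], and the use of a jammer's uncertainty about the codeword [10], [12].

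Probe $j$ consists of a function $\phi_j$ of the observation with values in $[-1,1]^2$, an integer weight $\ell_j\ge1$, and an integer $b_j\ge48\log_2N$. Let $\ell=\sum_j\ell_j$ and assume $\ell Q\le gN/2$.

Publicly divide the sensors into cells of size $n_*=\lfloor gN/(2\ell Q)\rfloor$, leaving fewer than $n_*$ over. The key assigns disjoint sets of cells to the probes, uniformly at random, with $\ell_jQ$ cells for probe $j$. That probe then has $n_j$ sensors, where
$$
\frac{gN\ell_j}{4\ell}\le n_j\le\frac{gN\ell_j}{2\ell}.
$$
For each probe, the key also selects a *pad*, independently and uniformly, from a public list of $2^{b_j}$ pads. A pad gives each sensor of the probe, in increasing order, a pair $(a_i,w_i)\in\{1,2\}\times\{1,\dots,M\}$. The key length is at most
$$
\ell Q\log_2N+\sum_jb_j. \tag{3}
$$

Let $\chi(u,w)=\mathbb 1\{u=w\}-1/M$. A sensor of probe $j$ sends $u$ with probability
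$$
\frac1M\big(1+\phi_{j,a_i}(r_i)\,\chi(u,w_i)\big).
$$
Unassigned sensors send uniform symbols. The FC computes $Z_j\in\mathbb R^2$, where
$$
Z_{j,a}=\frac{2M}{n_j}\sum_{i\text{ in probe }j}\mathbb 1\{a_i=a\}\,\chi(v_i,w_i).
$$
Write $\bar\phi_j=\mathbb E_\theta\phi_j(r)$, and define
$$
G_j=\alpha_{blind}-\frac{\#\{i\text{ in probe }j:\ v_i\ne u_i\}}{n_j},\qquad \Delta_j=Z_j-G_j\bar\phi_j .
$$
Call probe $j$ *quiet at $\theta$* if $n_j\|\bar\phi_j\|^2\le b_j/2$.

**Lemma 1.** *The lists of pads can be chosen so that, for every $\theta$, every global attack and every probe $j$ that is quiet at $\theta$,*
$$
P(G_j<g)\le\frac4{N^3},\qquad
P\big(n_j\|\Delta_j\|^2\ge24M^2\log N\big)\le\frac5{N^3},\qquad
\mathbb E\|\Delta_j\|^2\le\frac C{n_j}.
$$

*Proof.* See Appendix B. ∎

Thus, up to sampling error, the attacker can shrink the output of a quiet probe but cannot change its direction. The remaining gain is the distance from the probe's fraction of altered symbols to $\alpha_{blind}$.

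### B. Coarse-to-Fine Estimation

A probe that compares $\mathbb E_\theta\tau$ with the endpoints of a short interval can be both sensitive and quiet, but only when $\mathbb E_\theta\tau$ is near that interval. We therefore run probes for intervals of all locations and scales at once. The attacker may learn the pads of the loud probes. The FC descends from coarse to fine intervals and, with high probability, consults only quiet ones.

**Theorem 2.** *Assume (A2) and $\alpha<\alpha_{blind}$. If $C\log^2N\le k\le N$, then*
$$
\mathcal R_{glob}(N,k)\le C\left(\frac1{\sqrt{Nk}}+\frac{\log^2N}{k^2}\right).
$$

*Proof.* See Appendix C. ∎

Under Laplace noise, rapidly oscillating probes remove the second term.

**Theorem 3.** *Let $r_i-\theta$ have density $e^{-|y|}/2$, and let $\alpha<\alpha_{blind}$. If $C\log^3N\le k\le N$, then $\mathcal R_{glob}(N,k)\le C/\sqrt{Nk}$.*

*Proof.* See Appendix D. ∎

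## V. The Trade-off between Key Length and Accuracy

**Theorem 4.** *Assume (A1), (A2) and $0<\alpha<\alpha_{blind}$. For $N^{1/3}\log^{4/3}N\le k\le N$,*
$$
\frac c{\sqrt{Nk}}\le\mathcal R_{loc}(N,k)\le\mathcal R_{glob}(N,k)\le\frac C{\sqrt{Nk}} .
$$
*Under Laplace noise this holds for $C\log^3N\le k\le N$. Moreover, for either attack class and any sequence of key lengths $k_N$, we have $\mathcal R(N,k_N)=O(1/N)$ if and only if $k_N=\Omega(N)$.*

*Proof.* In the first range, $k^{-2}\log^2N\le(Nk)^{-1/2}$. All claims follow from Theorems 1–3 and the fact that $\mathcal R$ is non-increasing in $k$. ∎

**Table I.** Order of the minimax error under the assumptions of Theorem 4.

| Key length $k$ | Mean-squared error |
|---|---|
| $N^{1/3}\log^{4/3}N$ | $(N\log N)^{-2/3}$ |
| $N^{1/2}$ | $N^{-3/4}$ |
| $N/\log^2N$ | $(\log N)/N$ |
| $N$ or more | $1/N$ |

The range of $\alpha$ cannot be enlarged. If $\alpha\ge\alpha_{blind}$, a global attacker can overwrite every symbol with the most frequent one. The FC then sees one of $M$ vectors, and its error under the uniform prior is at least $1/(12M^2)$ for any key.

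### Example: Secret Thresholds

Consider Gaussian noise and threshold quantizers, as in [3]. Suppose the secret consists of $D$ real thresholds, of which each sensor uses a publicly specified subset of size $M-1$.

Clip the thresholds to $[-N,N]$ and round them to multiples of $N^{-3}$. This changes $\mathbf u$ with probability $O(N^{-2})$. The rounded design has $k=O(D\log N)$, and the discarded digits merely randomize the estimator. Since the bound of Theorem 1 is at least $c/N$, the rounding error is negligible, and a local attack forces error at least $c/\sqrt{ND\log N}$.

Hence a common set of secret thresholds cannot retain the rate $1/N$ once the compromised links coordinate, for any fixed $M$ and $\alpha>0$.

## VI. Concluding Remarks

We treated the attacker's ignorance of the quantizers as a resource measured in key bits. For one-shot estimation in smooth, identifiable models, the threshold $(M-1)/M$ holds against arbitrary rewriting of the symbols, but the rate $1/N$ requires a key of linear length. Shorter keys give the rate $1/\sqrt{Nk}$ in the ranges of Theorem 4.

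Theorem 3 shows that the lower bound cannot be improved under (A1) and (A2) alone when $k\ge C\log^3N$. For Gaussian noise and $k$ well below $N^{1/3}$, our bounds do not match, and we leave that range open. Our attack searches a dictionary of size exponential in $k$, so Theorem 1 does not rule out short keys against computationally bounded attackers. Networks with feedback are also outside our model.

## Appendix A: Proof for Theorem 1

We may assume $\hat\theta\in[0,1]$. A sensor receives a role with probability at most $\alpha/2$, so the budget is exceeded with probability at most $e^{-\alpha^2N/2}$. We ignore the budget rule, which changes the error by at most this amount.

Assume $k'\le N$ until the last paragraph. Fix $\kappa$ and drop it from the notation. All bounds are uniform in $\kappa$.

### 1) Preliminaries

By (A1), the coordinates of $p\dot\mu$ are $9L$-Lipschitz. So every $d\in\mathcal D$ has $\|d\|_\infty\le B:=1+9L$. Also $\log|\mathcal D|\le k'$.

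Consider the law on $\mathcal D$ proportional to $e^{\langle d,T\rangle/\lambda}$. Its mean is $x=\nabla\Phi(T)$, its covariance is $\lambda H$ with $H=\nabla^2\Phi(T)$, and its entropy is $(\Phi(T)-\langle x,T\rangle)/\lambda\le k'$. Therefore
$$
H\succeq0,\qquad H_{jj}\le B^2/\lambda,\qquad \langle x,T\rangle\ge\max_{d\in\mathcal D}\langle d,T\rangle-n. \tag{4}
$$

We also write $S$ for the set $\{j:s_j=1\}$. Off $S$, equation (1) says $T_j=Y_j$. On $S$, it is the first-order condition for the strongly convex function $\frac12\|T-Y\|^2+\Phi(T)$. So it has a unique solution, which is smooth in $Y$ because $I+H_{SS}$ is invertible.

Let $\zeta\in\mathbb R^{NM}$ have independent centered coordinates with $\mathbb Ee^{c|\zeta_j|}\le C$. Then $\log\mathbb Ee^{y\zeta_j}\le Cy^2$ for small $|y|$. Since $x$ lies in the convex hull of $\mathcal D$, the exponential bound for a maximum, with parameter $y=c/\lambda$, gives
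$$
\mathbb E\langle x-\mu,\zeta\rangle\le\mathbb E\max_{d\in\mathcal D}\langle d,\zeta\rangle\le\frac{k'+CNy^2}{y}\le Cn . \tag{5}
$$
This holds however $x$ depends on $\zeta$.

### 2) A smooth coupling

Let $F$ and $f$ be the logistic distribution function and density. Since $|f'|\le f$, we have $f(y+y')\ge e^{-|y'|}f(y)$. The sum of a logistic variable and a Bernoulli$(\nu)$ variable has distribution function $F_\nu(y)=(1-\nu)F(y)+\nu F(y-1)$ and density $f_\nu$.

Each spy contributes one indicator, so the $Y_j$ are independent given $S$. We may therefore generate them as
$$
Y_j(\theta)=F^{-1}_{s_j\mu_j(\theta)}(\omega_j),
$$
with independent uniform variables $\omega_j$ that do not depend on $\theta$. For $y=F_\nu^{-1}(\omega)$,
$$
\frac{\partial y}{\partial\nu}=\frac{F(y)-F(y-1)}{f_\nu(y)} .
$$
The right side and its partial derivatives in $y$ and $\nu$ are bounded by absolute constants, again because $|f'|\le f$. Hence $\dot Y_j$ is bounded by $C$ and is $C$-Lipschitz, and it vanishes off $S$.

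Now $T$ and $x$ are $C^1$ functions of $\theta$. Put $\eta=Y-S\mu$ and $e=x-\mu$. Given $S$, the coordinates of $\eta(\theta)$ are independent and centered for every $\theta$. By differentiating under the expectation, the same is true of $\dot\eta$ and, for almost every $\theta$, of $\ddot\eta$. Both have bounded coordinates. Equation (1) reads
$$
Se=\eta-T. \tag{6}
$$
We have $\mathbb E\|T\|_1\le CN$. Also $\dot T$ is supported on $S$, so $\langle\dot T,\dot Y\rangle=\|\dot T\|^2+\langle\dot T,H\dot T\rangle$. This gives $\|\dot T\|\le\|\dot Y\|$ and $\|\dot T\|_1\le CN$.

### 3) Tracking on the observed coordinates

**Lemma 2.** *We have $\mathbb E\|Se\|^2\le Cn$ for every $\theta$, and $\int p\,\mathbb E\|S\dot e\|^2d\theta\le Cn$.*

*Proof.* Condition on $S$. Let $\theta\in[\theta_t,\theta_{t+1}]$ and $\sigma\in\{0,1\}$. By (6), $\|Se\|^2=\langle e,\eta\rangle-\langle e,T\rangle$. Applying (4) with $d=\mu(\theta_t)+\sigma z_t$ gives
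$$
\|Se\|^2+\sigma\langle z_t,T\rangle\le\langle e,\eta\rangle+n+\frac LN\|T\|_1 .
$$
By (5), the right side has expectation at most $Cn$. Taking $\sigma=0$ proves the first claim. Taking $\sigma=1$ gives
$$
\mathbb E\langle z_t,T(\theta)\rangle\le Cn\qquad\text{for }\theta\in[\theta_t,\theta_{t+1}]. \tag{7}
$$

Differentiate (6), and use $\langle\dot x,\dot T\rangle=\langle H\dot T,\dot T\rangle\ge0$:
$$
\|S\dot e\|^2=\langle\dot e,\dot\eta-\dot T\rangle\le\langle\dot e,\dot\eta\rangle+\langle\dot\mu,\dot T\rangle .
$$
For the first term, $p(0)=p(1)=0$ and (5) give
$$
\mathbb E\int p\,\langle\dot e,\dot\eta\rangle\,d\theta=\int\mathbb E\langle e,\,-\dot p\dot\eta-p\ddot\eta\rangle\,d\theta\le Cn .
$$
For the second term, let $A$ be the piecewise linear interpolant of $p\dot\mu$ at the points $\theta_t$. It vanishes at $0$ and $1$, has slope $-z_t$ on the $t$th interval, and satisfies $\|A-p\dot\mu\|_\infty\le9L/N$. Thus
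$$
\int p\,\langle\dot\mu,\dot T\rangle\,d\theta\le\int\langle A,\dot T\rangle\,d\theta+C
=\sum_t\int_{\theta_t}^{\theta_{t+1}}\langle z_t,T\rangle\,d\theta+C .
$$
By (7), the expectation is at most $Cn$. ∎

### 4) Tracking on the unobserved coordinates

The next step is the reason for adding noise to every coordinate. Its change of variables is the one used to analyze objective perturbation in differential privacy [13].

**Lemma 3.** *We have*
$$
\int p\;\mathbb E\sum_{i\text{ not a spy}}\big(\|e_{[i]}\|^2+\|\dot e_{[i]}\|^2\big)\,d\theta\le Cn .
$$

*Proof.* Fix $\theta$ and $j=(i,m)$. Condition on the roles of the other sensors and on all $\omega_l$ with $l\ne j$. This fixes $Y_l$ and $\dot Y_l$ for $l\ne j$ in both of the following cases. In case 0, sensor $i$ is not a spy. In case 1, it is a spy on $m$.

In case 0, let $X(y)$ and $D(y)$ be the values of $x_j$ and $\dot e_j$ when $Y_j=y$. Here $T_j=Y_j$ has density $f$, and $\dot T_j=0$. Differentiating (1) and using (4),
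$$
X'(y)=H_{jj}-H_{jS}(I+H_{SS})^{-1}H_{Sj}\in[0,B^2/\lambda].
$$

In case 1, the vector $T$ solves the system of case 0 with its $j$th input replaced by $y=T_j$, and $y+X(y)=Y_j$. So $T_j$ has density
$$
f_{\mu_j}\big(y+X(y)\big)\,\big(1+X'(y)\big)\ge e^{-B-1}f(y). \tag{8}
$$
In this case $e_j=X(T_j)-\mu_j$, and the chain rule gives $\dot e_j=D(T_j)+X'(T_j)\dot T_j$. By (6), $\dot T_j=\dot\eta_j-\dot e_j$. Hence
$$
D(T_j)=\big(1+X'(T_j)\big)\dot e_j-X'(T_j)\dot\eta_j ,
$$
so $D(T_j)^2\le C\dot e_j^2+C\lambda^{-2}$. Together with (8), this gives
$$
\mathbb E[e_j^2+\dot e_j^2\mid\text{case }0]\le C\,\mathbb E[e_j^2+\dot e_j^2\mid\text{case }1]+C\lambda^{-2}.
$$
Case 1 has probability $\varepsilon/M$. Remove the conditioning, sum over $j$, and apply Lemma 2 and $N\lambda^{-2}\le n$. ∎

### 5) The coarse estimate

**Lemma 4.** *For every $\theta$, $\mathbb E\|\bar x-\mu\|^2\le Cn$.*

*Proof.* This is the standard argument for least squares over a finite class. For $d\in\mathcal D_0$, let $W(d)=\sum_iW_i(d)$, where
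$$
W_i(d)=\mathbb 1\{i\text{ scout}\}\big(\|\mathbf e_{\tilde u_i}-\tilde d_{[i]}\|^2-\|\mathbf e_{\tilde u_i}-\tilde\mu_{[i]}\|^2\big).
$$
The $W_i(d)$ are independent, with $|W_i|\le2$, $\mathbb EW_i=\frac\varepsilon\lambda\|\tilde d_{[i]}-\tilde\mu_{[i]}\|^2$ and $\mathbb EW_i^2\le8\,\mathbb EW_i$. Using $e^{-y}\le1-y+y^2$ for $|y|\le1$, we get $\mathbb Ee^{-W_i/16}\le e^{-\mathbb EW_i/32}$. Summing over $d$,
$$
\mathbb E\exp\Big(\frac{\varepsilon}{128\lambda}\|\bar x-\mu\|^2-\frac{W(\bar x)}{16}\Big)\le e^{k'} .
$$
For a grid point $\theta_t$ within $1/N$ of $\theta$, we have $\mathbb EW(\bar x)\le\mathbb EW(\mu(\theta_t))\le C$. Jensen's inequality now gives $\mathbb E\|\bar x-\mu\|^2\le C\lambda k'$. ∎

### 6) The Fisher information

Give the FC the side information $\Omega$, consisting of $K$, $S$, the set of scouts, all the $\omega_j$, and its own randomness. The law of $\Omega$ does not depend on $\theta$. Give it the scouts' records as well. Let $J(\theta;\Omega)$ be the Fisher information of the records and $\mathbf v$, given $\Omega$.

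Each record has probabilities at least $\frac1{2M}$, and so contributes at most $C$. The expected number of scouts is $\varepsilon n$.

Given $\Omega$ and the records, $\bar x$ is fixed and $x$ is a deterministic function of $\theta$. Each sensor that is neither a spy nor a scout is independently a liar with probability $\beta$. The symbols of these sensors are therefore independent, with laws
$$
q_i=(1-\beta)\mu_{[i]}+\beta\rho_i ,
$$
whose entries are at least $\beta/(2M)$.

Let $\Psi_i$ be the diagonal matrix of the values of $\psi'$ in (2). Since $\Pi\dot\mu_{[i]}=\dot\mu_{[i]}$,
$$
\dot q_i=(1-\beta)\,\Pi\big[(I-\Psi_i)\dot\mu_{[i]}-\Psi_i\dot e_{[i]}\big].
$$
We have $\Psi_i=I$ unless $\|\bar x_{[i]}-x_{[i]}\|\ge\beta/(8M)$. So sensor $i$ contributes at most
$$
C\big(\|\dot e_{[i]}\|^2+\|e_{[i]}\|^2+\|\bar x_{[i]}-\mu_{[i]}\|^2\big).
$$
The chain rule for Fisher information and Lemmas 3 and 4 yield
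$$
\mathbb E\int p(\theta)J(\theta;\Omega)\,d\theta\le Cn .
$$

Given $\Omega$, the data take finitely many values, with positive probabilities that are $C^1$ in $\theta$. For such data and a $C^1$ prior vanishing at the endpoints, the van Trees inequality [14] bounds the Bayes mean-squared error below by $\big(\int pJ+\int\dot p^2/p\big)^{-1}$. Here $\int\dot p^2/p=4\pi^2$. Averaging over $\Omega$ with Jensen's inequality gives error at least $c/n$. Since $n\le N$, the theorem follows.

If $k'>N$, the received symbols are independent given the key, with probabilities at least $\varepsilon/M$. Then $J\le CN$, and the same inequality gives $c/N$. ∎

## Appendix B: Proof for Lemma 1

Fix a probe and drop its index. In this appendix $n=n_j$, and $\mathbf u,\mathbf v$ are restricted to the probe. If $\bar\phi=\nu$ and the pad is $\mathbf w=(a_i,w_i)_{i\le n}$, then $\mathbf u$ has probability $M^{-n}\Lambda$, where
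$$
\Lambda=\prod_{i=1}^n\big(1+\nu_{a_i}\chi(u_i,w_i)\big).
$$
We consider all $\nu\in[-1,1]^2$ with $n\|\nu\|^2\le b/2$.

**A uniformly random pad.** Fix $\nu,\mathbf u,\mathbf v$, and let $\mathbb E_0$ average over all $(2M)^n$ pads. Then $\mathbb E_0\Lambda=1$ and $\mathbb E_0\Lambda^2\le(1+\|\nu\|^2/8)^n\le e^{b/16}$. So $\Lambda_*=\min\{\Lambda,2^{b/4}\}$ satisfies
$$
\mathbb E_0\Lambda_*\ge1-2^{-b/4}e^{b/16}\ge1-2^{-b/8}\ge1-N^{-6}.
$$

Under the law with density $\Lambda$, the pairs $(a_i,w_i)$ are independent. We have $\sum_w\chi(v,w)=0$ and $\sum_w\chi(u,w)\chi(v,w)=\chi(u,v)$. The mean of $Z$ under this law is therefore
$$
\nu\cdot\frac1n\sum_i\chi(u_i,v_i)=G\nu .
$$
By Hoeffding's inequality [15], each coordinate of $\Delta=Z-G\nu$ exceeds $y$ in absolute value with probability at most $2e^{-ny^2/(2M^2)}$. Hence $e^{n\Delta_a^2/(4M^2)}$ has mean at most $3$ for $a=1,2$. By the Cauchy–Schwarz inequality,
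$$
\mathbb E_0[\Lambda_*\Xi]\le3,\qquad\text{where }\ \Xi=\min\big\{e^{n\|\Delta\|^2/(8M^2)},\,N^3\big\}.
$$

**A short list.** Draw $2^b$ pads independently and uniformly. Both $\Lambda_*$ and $\Lambda_*\Xi$ lie in $[0,2^{b/4}N^3]$. By Hoeffding's inequality, the list average of either differs from its mean by more than $N^{-6}$ with probability at most
$$
2\exp\big(-2\cdot2^{b/2}N^{-18}\big)\le2e^{-2N^6}.
$$
Both functions are $e^{CN}$-Lipschitz in $\nu$. Take a union bound over all $\mathbf u,\mathbf v$ and a net of $e^{O(N)}$ values of $\nu$. We obtain a list such that, for all admissible $\nu$ and all $\mathbf u,\mathbf v$,
$$
\operatorname{avg}\Lambda_*\ge1-3N^{-6},\qquad \operatorname{avg}\Lambda_*\Xi\le4. \tag{9}
$$

**The error $\Delta$.** Condition on the assignment of cells. The symbols outside the probe are independent of $(\mathbf w,\mathbf u)$. So, under any global attack, $\mathbf v$ is conditionally independent of $\mathbf w$ given $\mathbf u$.

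The joint law of $\mathbf u$ and the list index is $M^{-n}2^{-b}\Lambda$. By (9), replacing $\Lambda$ by $\Lambda_*$ removes mass at most $3N^{-6}$. Hence $\mathbb E\,\Xi\le4+3N^{-3}\le5$. Markov's inequality gives the second claim. Since $\|\Delta\|\le C$, we have $n\|\Delta\|^2/(8M^2)\le\Xi$, which gives the third.

**The gain $G$.** By (9), the law of $\mathbf u$ given the assignment is within $3N^{-6}$ of uniform in total variation. Replace it by the uniform law, and condition on the cells of the other probes. All remaining cells now carry uniform symbols. The attacker's view, and so the set of altered symbols, is independent of which of them belong to our probe.

These cells contain at least $(1-g)N$ sensors. Their average fraction of altered symbols is thus at most $\alpha/(1-g)\le\alpha+g$. Our probe is a uniform sample of at least $Q$ of them. By Hoeffding's inequality for sampling without replacement [15], its fraction exceeds $\alpha+2g$ with probability at most $e^{-2g^2Q}\le N^{-4}$. Otherwise $G\ge g$. Adding $3N^{-6}$ proves the first claim. ∎

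## Appendix C: Proof for Theorem 2

**Design.** Let $C_1$ be a large constant, and let $s=2^R$ be the largest power of two not exceeding
$$
\min\Big\{\sqrt{N/k},\ \frac{k}{C_1\log^2N}\Big\}.
$$
This minimum is at least $1$ by hypothesis. Also $s^3\le N/(C_1\log^2N)$.

For $0\le h\le R$, level $h$ consists of the intervals $I=[y,y+2^{-h}]\subseteq[0,1]$ with $y$ a multiple of $2^{-h-1}$. There are between $s$ and $4s$ intervals in all. Give each a probe of weight $1$ with $b=\lfloor k/(8s)\rfloor$. For large $C_1$, the conditions of Section IV-A hold, and (3) is at most $k$.

All probes have the same size $n$, which is of order $N/s$. Set
$$
\delta=\min\Big\{\frac1s,\sqrt{\frac b{2n}}\Big\},\qquad
\phi_I(r)=2^h\delta\,\big(\tau(r)-y,\ y+2^{-h}-\tau(r)\big).
$$
Then $\phi_I$ takes values in $[-1,1]^2$, and $n\delta^2\ge c\min\{N/s^3,k/s\}\ge c\log^2N$.

**One interval.** Let $q=\mathbb E_\theta\tau(r)$. If $q\in I$, the coordinates of $\bar\phi_I$ are non-negative and sum to $\delta$, so the probe is quiet. At most three intervals per level contain $q$. By Lemma 1, with probability at least $1-N^{-2}$ all of them satisfy
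$$
G_I\ge g,\qquad\|\Delta_I\|\le g\delta/16. \tag{10}
$$

Let $\hat q_I=y+2^{-h}Z_{I,1}/(Z_{I,1}+Z_{I,2})$, clipped to $I$, with $\hat q_I=y$ if the denominator vanishes. Suppose $q\in I$ and (10) holds, and put $t=2^h(q-y)\in[0,1]$. Then $Z_{I,1}+Z_{I,2}\ge g\delta/2$. The unknown gain cancels in the identity
$$
Z_{I,1}-t(Z_{I,1}+Z_{I,2})=(1-t)\Delta_{I,1}-t\Delta_{I,2}.
$$
Therefore
$$
|\hat q_I-q|\le2^{-h}\,\frac{2\|\Delta_I\|}{g\delta}\le2^{-h-3}. \tag{11}
$$

**Descent.** The FC starts at $I=[0,1]$. From an interval $I$ of level $h<R$, it moves to an interval of level $h+1$ that contains all points of $[0,1]$ within $2^{-h-3}$ of $\hat q_I$. One exists, because these points span a length of at most $2^{-h-2}$. On the event (10), every visited interval contains $q$, by (11).

Let $\hat q$ be the estimate at level $R$. Bound its squared error by summing the square of the first bound in (11) over the intervals of level $R$ that contain $q$. Lemma 1 gives
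$$
\mathbb E(\hat q-q)^2\le\frac C{s^2n\delta^2}+\frac1{N^2}
\le C\Big(\frac sN+\frac1{sk}\Big)
\le C\Big(\frac1{\sqrt{Nk}}+\frac{\log^2N}{k^2}\Big).
$$
Finally, choose $\hat\theta$ to minimize $|\mathbb E_{\hat\theta}\tau-\hat q|$ to within $1/N$. By (A2), $|\hat\theta-\theta|\le L'(2|\hat q-q|+1/N)$. ∎

## Appendix D: Proof for Theorem 3

We use the familiar method of unwrapping phases at doubling frequencies. Let $2^R$ be the largest power of two not exceeding $(N/k)^{1/4}$. Use probes $h=0,\dots,R$, with
$$
\ell_h=1,\quad b_h=\Big\lfloor\frac k{4(R+1)}\Big\rfloor\quad(h<R),\qquad\quad
\ell_R=R+1,\quad b_R=\lfloor k/4\rfloor .
$$
Since $k\ge C\log^3N$, the conditions of Section IV-A hold, and (3) is at most $k$. Define
$$
\delta_h=\min\Big\{\frac1{1+4^h},\sqrt{\frac{b_h}{2n_h}}\Big\},\qquad
\phi_h(r)=\delta_h(1+4^h)\big(\cos2^hr,\ \sin2^hr\big).
$$
The noise has characteristic function $1/(1+\omega^2)$. Hence $\bar\phi_h=\delta_h(\cos2^h\theta,\sin2^h\theta)$, and every probe is quiet at every $\theta$.

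Since $(1+4^h)^{-2}\ge k/(4N)$, we have $n_h\delta_h^2\ge ck/(R+1)\ge c\log^2N$ for all $h$, and $n_R\delta_R^2\ge ck$. By Lemma 1, with probability at least $1-N^{-2}$ all probes have $G_h\ge g$ and $\|\Delta_h\|\le g\delta_h/16$. On this event the angle of $Z_h$ differs from $2^h\theta$, modulo $2\pi$, by at most
$$
\frac{2\|\Delta_h\|}{g\delta_h}\le\frac18 .
$$

Set $\hat\theta_{-1}=1/2$. Let $\hat\theta_h$ be the point nearest to $\hat\theta_{h-1}$ for which $2^h\hat\theta_h$ equals the angle of $Z_h$ modulo $2\pi$. On the same event, induction gives $2^h|\hat\theta_{h-1}-\theta|\le1/2$, so the correct branch is always selected. Clipping $\hat\theta_R$ to $[0,1]$ gives
$$
\mathbb E(\hat\theta-\theta)^2\le\frac C{4^Rn_R\delta_R^2}+\frac1{N^2}\le\frac C{\sqrt{Nk}} .\qquad∎
$$
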